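# Likelihood ratio tests for homogeneity in normal mixtures with known proportions and a nuisance variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the limiting null distribution of the likelihood ratio statistic for homogeneity in a normal mixture with an unknown common variance, for every number of components and every vector of known mixing proportions. The means and the variance are unrestricted. The limit is given by an explicit formula in terms of the quadrature rules for the normal law that have the given proportions as weights. For almost all proportions it is a chi-square law or an even mixture of two consecutive ones. We also obtain the local power and show that the test attains the minimax separation rate. When the proportions are only known to exceed a given floor, the degrees of freedom can be read from a table of Gauss–Hermite weights. With a small floor, the test of $k_0$ against $k$ components has a limit free of nuisance parameters whenever $k$ is a multiple of $k_0$.

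*Keywords and phrases:* Gaussian mixture models, likelihood ratio, projected likelihood contrast, quadrature, tangent cone.

## 1. Introduction

In some mixture problems the proportions are fixed by the design of the study. Examples are Mendelian segregation and a window centered on a jump in a signal. Let $Z_1,\dots,Z_N$ be i.i.d. with density

$$
g(z\mid\theta,\eta)=\sum_{i=1}^k w_i\,\eta^{-1}\phi\big((z-\theta_i)/\eta\big),\qquad \theta\in\mathbb R^k,\ \eta>0, \tag{1.1}
$$

where $\phi$ is the standard normal density, $k\ge2$, and the proportions $w_i>0$ are known. The hypothesis of homogeneity is $H_0:\theta_1=\dots=\theta_k$, and $\eta$ is a nuisance parameter.

For $w=(\frac12,\frac12)$, Sengupta and Mazumder [18] proposed a projected likelihood contrast (PLC), in which the nuisance parameter is held at its null estimate. They found that in (1.1) the PLC tends to zero under $H_0$. We shall see that it vanishes for every sample. One must therefore let the variance move, which leads to the likelihood ratio statistic

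$$
\Lambda_N=2\Big\{\sup_{\theta,\eta}L_N(\theta,\eta)-\sup_{H_0}L_N(\theta,\eta)\Big\},\qquad L_N(\theta,\eta)=\sum_{n=1}^N\log g(Z_n\mid\theta,\eta). \tag{1.2}
$$

The closest earlier result is that of Goffinet, Loisel and Laurent [10] for $k=2$. The limit of $\Lambda_N$ is then $\frac12\chi^2_0+\frac12\chi^2_1$ for equal proportions and $\chi^2_1$ otherwise. For two components with unknown proportions, see Hartigan [11] and Chen and Chen [4]. Qin and Smith [17] obtained $\frac12\chi^2_1+\frac12\chi^2_2$ when both proportions exceed a floor. Kasahara and Shimotsu [13] test $k_0$ against $k_0+1$ components. Estimation rates with known proportions are studied in [12, 16], and Wu and Yang [21] use Gauss quadrature to obtain minimax rates when the variance is unknown.

The general theories of Chernoff [5], Liu and Shao [15], Azaïs, Gassiat and Mercadier [2] and Drton [7] express the limit through a cone of limiting scores, which has to be identified in each model. To our knowledge, this has not been done for (1.1) with $k\ge3$. The difficulty is that the means can imitate a normal law up to some order, and the variance then absorbs their spread. The attainable order depends on $w$, and the configurations that attain it can be singular points of the moment map. We identify the cone for all $w$, including these singular cases.

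Section 2 states the large sample results. Section 3 works them out in particular cases. The proofs of the theorems are in the Appendix.

## 2. Large sample approximation of the likelihood ratio statistic

Write $\bar Z$ for the sample mean and $\hat\eta^2=N^{-1}\sum(Z_n-\bar Z)^2$. We first settle the behavior of the PLC.

**Proposition 2.1.** *Let $w=(\frac12,\frac12)$. For every nonconstant sample, $\theta\mapsto L_N(\theta,\hat\eta)$ is maximized at $\theta_1=\theta_2=\bar Z$.*

*Proof.* Standardize so that $\bar Z=0$ and $\hat\eta=1$. Write the means as $a\pm b$ and put $y=|b|\sqrt{1+a^2}$. Since $x\mapsto\log\cosh\sqrt x$ is concave, the gain in log likelihood per observation is

$$
-\frac{a^2+b^2}2+\frac1N\sum_n\log\cosh\{b(Z_n-a)\}\le-\frac{a^2+b^2}2+\log\cosh y .
$$

For fixed $y$, the minimum of $(a^2+b^2)/2$ is $y^2/2$ if $y\le1$, and $y-\frac12$ if $y\ge1$. It thus equals $\int_0^y\min(x,1)\,dx$, which is at least $\int_0^y\tanh x\,dx=\log\cosh y$. ∎

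Hence the positive percentiles and the power reported for this case in [18] cannot belong to the exact PLC. The scale mixture example of [18] is not affected.

Let $h_j$ be the Hermite polynomials, orthonormal for $\phi$ and with positive leading coefficients. For a law $G$ put $\mu_j(G)=\int h_j\,dG$. The first $t$ moments of $G$ are standard normal exactly when $\mu_1=\dots=\mu_t=0$.

We recall some classical facts [19]. Exactly one law with at most $m$ atoms has $\mu_1=\dots=\mu_{2m-1}=0$. This is the Gauss–Hermite law $\Gamma_m$, supported on the $m$ zeros of $h_m$, and $\mu_{2m}(\Gamma_m)<0$. Its smallest mass $\lambda_m$ lies at the two extreme zeros:

$$
\lambda_2=\tfrac12,\quad\lambda_3=\tfrac16,\quad\lambda_4\approx0.04588,\quad\lambda_5\approx0.01126,\quad\lambda_6\approx0.00256 .
$$

The following lemma is a one-sided form of an argument of Bernstein [3].

**Lemma 2.2.** *Let $m\ge2$. Suppose that $G$ has finite support, all its atoms have mass greater than $\lambda_{m+1}$, and $\mu_1(G)=\dots=\mu_{2m-1}(G)=0$. Then $\mu_{2m}(G)<0$.*

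*Proof.* Suppose $\mu_{2m}(G)\ge0$. Let $L$ be the largest zero of $h_{m+1}$, and let $R=h_{m+1}/(x^2-L^2)$. The polynomial $(x^2-L^2)R^2=h_{m+1}R$ has degree $2m$, positive leading coefficient and normal mean zero. So its $G$-mean is nonnegative. Since $\int R^2dG=\int R^2\phi>0$, an atom $x_0$ of largest modulus satisfies $|x_0|\ge L$. By reflection we may take $x_0\ge L$.

Now $(x+x_0)R^2$ has degree $2m-1$ and is nonnegative on the support of $G$. Evaluating its normal mean by $\Gamma_{m+1}$ gives

$$
2x_0R(x_0)^2\,G\{x_0\}\le 2x_0\lambda_{m+1}R(L)^2 .
$$

As $R(x_0)\ge R(L)>0$, we get $G\{x_0\}\le\lambda_{m+1}$, a contradiction. ∎

For $u\in\mathbb R^k$ write $\mu_j(u)=\sum_iw_ih_j(u_i)$, and call $u$ a *design* if $\mu_1(u)=\mu_2(u)=0$. We attach four integers to a design.

* The *strength* $t(u)$ is the largest $t$ with $\mu_1(u)=\dots=\mu_t(u)=0$. Let $\sigma(u)$ be the sign of $\mu_{t(u)+1}(u)$.
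* Let $x_1<\dots<x_s$ be the distinct values among the $u_i$. Let $l_1<\dots<l_q$ be the ranks of the *tied* values, those taken more than once. Put

$$
d(u)=s+\#\{i:\ l_{i+1}-l_i\text{ is odd}\},\qquad \kappa(u)=(-1)^{s-l_q}. \tag{2.1}
$$

If there are no ties, put $d(u)=k$ and $\kappa(u)=0$.

It will turn out that the first $d(u)$ moments can be varied freely near $u$. Once they are fixed, the next moment can move only in the direction $\kappa(u)$.

Let $t^*=\max_ut(u)$, so that $2\le t^*\le2k-1$. Suppressing the argument $u$ from the four integers, define for $y=(y_3,\dots,y_{t^*+1})$

$$
Q_u(y)=\sum_{j=3}^{\min(t,d)}y_j^2+\mathbf 1\{d<t\}\,(\kappa y_{d+1})_+^2+(\sigma y_{t+1})_+^2,\qquad Q(y)=\max_uQ_u(y). \tag{2.2}
$$

Only finitely many different functions enter the maximum. Finally, define the estimated scores

$$
\hat S_j=N^{-1/2}\sum_{n=1}^Nh_j\big((Z_n-\bar Z)/\hat\eta\big),\qquad 3\le j\le t^*+1,
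$$

and let $X=(X_3,\dots,X_{t^*+1})$ have independent standard normal coordinates. Our main result is the following.

**Theorem 2.3.** *For every $k\ge2$ and every vector $w$ of positive proportions, under $H_0$,*

$$
\Lambda_N=Q(\hat S)+o_P(1)\ \Longrightarrow\ Q(X). \tag{2.3}
$$

The statistic $Q(\hat S)$ needs only the null fit, so it is a score-type test of the kind sought in [18]. Usually (2.2) simplifies. Write $\bar\chi^2_\nu$ for the mixture $\frac12\chi^2_{\nu-1}+\frac12\chi^2_\nu$.

**Corollary 2.4.**

(i) *For Lebesgue almost every $w$, the limit is $\chi^2_{t^*-1}$ if $\sigma$ takes both signs on the designs of strength $t^*$, and $\bar\chi^2_{t^*-1}$ otherwise. The first case holds whenever $t^*$ is even.*

(ii) *For equal proportions, $t^*$ is odd and $Q=Q_u$ for any design $u$ of strength $t^*$. The limit is $\bar\chi^2_{t^*-1}$ unless $d(u)<t^*$. This exception requires the design of strength $t^*$ to be unique up to permutation.*

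To describe the power, write the means as $\theta_i=a+\tau u_i$ with $u$ a design and $\tau\ge0$. Let $\rho^2=\tau^2/(\tau^2+\eta^2)$ be the share of the variance that lies between components.

**Theorem 2.5.** *Consider a sequence of alternatives with parameters $(\rho_N,u_N)$.*

(i) *If $\sqrt N\rho_N^j\mu_j(u_N)\to c_j\in\mathbb R$ for $3\le j\le t^*+1$, then $\Lambda_N\Rightarrow Q(X+c)$.*

(ii) *If $N\rho_N^{2t^*+2}\to\infty$, then $\Lambda_N\to\infty$ in probability, whatever the $u_N$.*

(iii) *If $N\rho_N^{2t^*+2}\to0$ and the $u_N$ have strength $t^*$, then every test of level $\alpha$ has power at most $\alpha+o(1)$.*

Thus the minimax separation rate is $N^{-1/(2t^*+2)}$, and the likelihood ratio test attains it.

The method also applies when only a lower bound on the proportions is known. Let $\mathcal M_k(\varepsilon)$ consist of the densities (1.1) with at most $k$ components and unknown proportions $w_i\ge\varepsilon$. Let $\Lambda_N(k_0,k,\varepsilon)$ be the likelihood ratio statistic for $\mathcal M_{k_0}(\varepsilon)$ within $\mathcal M_k(\varepsilon)$.

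**Theorem 2.6.**

(i) *Let $k\ge2$ and $0<\varepsilon<\frac12$. Let $m$ be the largest integer with $m\le k$ and $\lambda_m\ge\varepsilon$, and assume $\lambda_m\ne\varepsilon$. For normal data,*

$$
\Lambda_N(1,k,\varepsilon)\Longrightarrow\bar\chi^2_{2m-2}.
$$

(ii) *Let the data come from a mixture (1.1) with $k_0$ distinct means and proportions $\pi_1,\dots,\pi_{k_0}$. Let $k=mk_0$ for an integer $m\ge2$, and let $0<\varepsilon<\lambda_m\min_l\pi_l$. Then*

$$
\Lambda_N(k_0,k,\varepsilon)\Longrightarrow\bar\chi^2_{2(k-k_0)}.
$$

## 3. Particular cases

### 3.1. Null distributions

Lemma 2.2 and Theorem 2.3 give a convenient criterion. Suppose that $\min w_i>\lambda_{m+1}$ and that some design of strength $2m-1$ takes at least $2m-1$ distinct values. Then $Q(y)=\sum_{j=3}^{2m-1}y_j^2+(-y_{2m})_+^2$, and the limit is $\bar\chi^2_{2m-2}$.

With $m=2$, symmetric designs show that the criterion holds for $w=(\frac14,\frac12,\frac14)$ and for equal proportions with $k=3,4,5$.

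For equal proportions with $k\ge7$, move linearly from $(-1,0,\dots,0,1)$ to a symmetric equally spaced vector. The kurtosis passes from $k/2>3$ to a value below 3. After standardization, some vector on the way therefore has strength at least 5 and $k$ distinct values. Since $1/21>\lambda_4$, the criterion holds with $m=3$ for $7\le k\le21$.

For $k=6$, Lemma 2.2 gives $t^*\le5$. The design $(-\sqrt3,0,0,0,0,\sqrt3)$ has $t=5$, $d=3$ and $\sigma=\kappa=-1$. By Corollary 2.4(ii), $Q(X)=X_3^2+(-X_4)_+^2+(-X_6)_+^2$.

TABLE 1. *Equal known proportions. The first row is due to [10].*

| $k$ | $t^*$ | Limit of $\Lambda_N$ | Separation rate |
|---|---|---|---|
| 2 | 3 | $\frac12\chi^2_0+\frac12\chi^2_1$ | $N^{-1/8}$ |
| 3, 4, 5 | 3 | $\frac12\chi^2_1+\frac12\chi^2_2$ | $N^{-1/8}$ |
| 6 | 5 | $\frac14\chi^2_1+\frac12\chi^2_2+\frac14\chi^2_3$ | $N^{-1/12}$ |
| 7 to 21 | 5 | $\frac12\chi^2_3+\frac12\chi^2_4$ | $N^{-1/12}$ |

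We do not know whether the exception in Corollary 2.4(ii) occurs for any $k$ other than 2 and 6. Formula (2.2) covers such values if they exist.

TABLE 2. *Unknown proportions with floor $\varepsilon$, from Theorem 2.6(i).*

| Floor | Number of components | Limit of $\Lambda_N(1,k,\varepsilon)$ |
|---|---|---|
| $\frac16<\varepsilon<\frac12$ | any $k\ge2$ | $\frac12\chi^2_1+\frac12\chi^2_2$ |
| $\lambda_4<\varepsilon<\frac16$ | any $k\ge3$ | $\frac12\chi^2_3+\frac12\chi^2_4$ |
| $\lambda_5<\varepsilon<\lambda_4$ | any $k\ge4$ | $\frac12\chi^2_5+\frac12\chi^2_6$ |
| $\lambda_6<\varepsilon<\lambda_5$ | any $k\ge5$ | $\frac12\chi^2_7+\frac12\chi^2_8$ |

With a floor of 5%, for instance, allowing twenty components gives the same limit as allowing three.

We make no claim about the speed of convergence. The homogeneity statistics are affine invariant, so their exact null laws can also be simulated.

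### 3.2. Power

For $k$ equal proportions, Diakonikolas et al. [6] showed that $t^*$ is of order $\log k$. The limit in (2.3) then has only $O(\log k)$ degrees of freedom, although the alternative has $k-1$ more parameters than the null. By Theorem 2.5, a separation $\rho$ is detected with $\rho^{-\Theta(\log k)}$ observations as $\rho\to0$. At the other extreme, when $w$ consists of the masses of $\Gamma_k$, we have $t^*=2k-1$, and the required sample size is of order $\rho^{-4k}$.

## Appendix: Proofs of the theorems

We use the identity $e^{xz-x^2/2}=\sum_jh_j(z)x^j/\sqrt{j!}$ and Cramér's inequality $|h_j(z)|\le Ce^{z^2/4}$. We also need the following fact.

**(H)** *On laws with $s$ distinct atoms $x_l$ of positive masses $p_l$, the map $(p,x)\mapsto(\mu_1,\dots,\mu_{2s-1})$ is a local diffeomorphism.*

Indeed, a vector in the kernel of its derivative satisfies $\sum_l\{\dot p_l\psi(x_l)+p_l\dot x_l\psi'(x_l)\}=0$ for all polynomials $\psi$ of degree at most $2s-1$. It vanishes by Hermite interpolation.

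### A.1. Reduction to a cone

Let $\mathcal M$ be the family (1.1), with $w$ ranging over a compact set of probability vectors whose entries are at least $\varepsilon>0$. Their lengths may differ. By scale invariance, take the true density to be

$$
g_0=\sum_{l=1}^{k_0}\pi_l\,\phi(\cdot-\zeta_l)\in\mathcal M,
$$

with distinct $\zeta_l$.

Consider a member of $\mathcal M$ whose means fall into $k_0$ groups, one near each $\zeta_l$. Let group $l$ have total proportion $\pi_l(1+\omega_l)$. Write the mixing law within the group as the law of $\zeta_l+a_l+\tau_lU_l$, where $\tau_l\ge0$ and $U_l\sim G_l$ has mean 0 and variance 1. Then $|U_l|\le\varepsilon^{-1/2}$; the choice of $G_l$ is immaterial if $\tau_l=0$. Put $\beta_l=\eta^2+\tau_l^2-1$. For an integer $T\ge3$, define $v=(v_{lj})$, $0\le j\le T$, by

$$
(v_{l0},\dots,v_{lT})=\big(\omega_l,\ a_l,\ \beta_l/\sqrt2,\ \tau_l^3\mu_3(G_l),\ \dots,\ \tau_l^T\mu_T(G_l)\big). \tag{A.1}
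$$

Let $\mathcal V$ be the set of such $v$ with $|\omega_l|,|a_l|,|\beta_l|,\tau_l\le\delta$, where $\delta$ is small. It lies in the hyperplane $\mathcal H=\{\sum_l\pi_lv_{l0}=0\}$.

Set $e_{lj}(z)=\pi_l\phi(z-\zeta_l)h_j(z-\zeta_l)/g_0(z)$. These functions are linearly independent, because polynomials multiplied by distinct exponentials are. Also $Ee_{lj}^2\le1$, and $Ee_{lj}=0$ for $j\ge1$. With $e=(e_{lj})_{j\le T}$, let

$$
J=E\,ee',\qquad S=N^{-1/2}\sum_n\{e(Z_n)-Ee\}.
$$

For $c\in\mathcal H$, the function $c'e$ has mean zero and variance $c'Jc$.

The next lemma is a version of Chernoff's theorem [5]. We prove it because the parameter space is unbounded and the parametrization is singular.

**Lemma A.1.** *Assume the following for small $\delta$.*

(A) *$\max_l\tau_l^T\le C|v|$ for all parameters that define $\mathcal V$.*

(B) *There is a set $\mathcal C$ such that each of its points is a limit of points $c_N\in\sqrt N\,\mathcal V$, and every subsequential limit of such points belongs to $\mathcal C$.*

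*Then*

$$
2\sup_{g\in\mathcal M}\sum_n\log\frac g{g_0}(Z_n)=\sup_{c\in\mathcal C}\,(2c'S-c'Jc)+o_P(1).
$$

*Proof.* By (A), condition (B) does not depend on the choice of $\delta$.

*Step 1: localization.* There are at most $1/\varepsilon$ components. By the Glivenko–Cantelli theorem, with probability tending to one, every choice of means leaves at least half the sample at distance at least $\varepsilon/8$ from all of them. Hence $N^{-1}L_N\le-\log\eta-\varepsilon^2/(256\eta^2)$, and $\eta$ may be confined to a compact subset of $(0,\infty)$.

Now allow $\theta_i\in[-\infty,\infty]$. The parameter set becomes compact, and $g$ extends continuously to a uniformly bounded family of subprobability densities. The function $E\log g$ is maximal exactly where $g=g_0$. Since $w_i\ge\varepsilon$, this forces all means to be finite. Identifiability of finite normal mixtures then gives $\eta=1$ and the true mixing law. By Wald's argument [20, Theorem 5.14], the supremum may be restricted to the parameters defining $\mathcal V$, with probability tending to one.

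*Step 2: expansion of the density.* Expand the density of each group in Hermite polynomials about $\zeta_l$, which is possible since $\eta^2<2$. This gives $f:=g/g_0-1=\sum_l\sum_{j\ge0}\gamma_{lj}e_{lj}$, where

$$
\sum_j\gamma_{lj}\frac{x^j}{\sqrt{j!}}=(1+A_l)(1+M_l)-1, \tag{A.2}
$$

$$
A_l=(1+\omega_l)e^{a_lx+\beta_lx^2/2}-1,\qquad M_l=\sum_{j\ge3}\tau_l^j\mu_j(G_l)\frac{x^j}{\sqrt{j!}} .
$$

For $F=\sum\gamma_jx^j/\sqrt{j!}$, put $[F]_R=\sum R^j|\gamma_j|$. Since $\binom{i+j}i\le2^{i+j}$, we have $[F_1F_2]_2\le[F_1]_3[F_2]_3$. The series

$$
\sum_{i,j}3^{i+2j}\sqrt{(i+2j)!}\ \frac{|a|^i|\beta/2|^j}{i!\,j!}
$$

converges near the origin, because $\sqrt{(i+2j)!}\le2^{i/2+2j}\sqrt{i!}\,j!$. Therefore $[A_l-\omega_l-a_lx-\beta_lx^2/2]_3=O(|v|^2)$.

The $\mu_j(G_l)$ are uniformly bounded by Cramér's inequality. So the terms with $j>T$ contribute $O(\tau_l^{T+1})$ to $[M_l]_3$. Using (A), we obtain

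$$
f=v'e+\sum_l\sum_{j\ge1}r_{lj}e_{lj},\qquad \sum_{l,j}2^j|r_{lj}|\le C|v|^{1+1/T}. \tag{A.3}
$$

The series converges locally uniformly in $z$, so (A.3) holds at every $z$.

The function $H=\sum_{l,j}2^{-j}|e_{lj}|$ is square integrable under $g_0$, and $|f-v'e|\le C|v|^{1+1/T}H$. Also, $\sum_l\sum_{j\ge1}2^{-j}|N^{-1/2}\sum_ne_{lj}(Z_n)|$ has bounded expectation. Hence, uniformly in the parameters,

$$
\sum_nf(Z_n)=\sqrt N\,v'S+\sqrt N\,|v|^{1+1/T}O_P(1). \tag{A.4}
$$

*Step 3: expansion of the likelihood.* Following Gassiat [8], we use $\log(1+f)\le f-\frac12f_-^2$. For a unit vector $b\in\mathcal H$, the function $b'e$ is nonzero with mean zero. By compactness, $E(b'e)_-^2$ is bounded away from zero.

The uniform law of large numbers and the bound on $f-v'e$ now give a constant $c_0>0$ with the following property. For small $\delta$, with probability tending to one, $\sum_nf_-^2(Z_n)\ge2c_0N|v|^2$ for all parameters. It follows that

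$$
\sum_n\log\{1+f(Z_n)\}\le\sqrt N|v|\,O_P(1)-c_0N|v|^2 .
$$

So we may restrict to $|v|\le K/\sqrt N$, outside an event whose probability is small for large $K$.

On this set $\max_n|f(Z_n)|=o_P(1)$, because $\max_nH(Z_n)=o_P(\sqrt N)$. Also $\sum_nf^2(Z_n)=Nv'Jv+o_P(1)$. With (A.4) this gives, uniformly,

$$
2\sum_n\log\{1+f(Z_n)\}=2\sqrt N\,v'S-Nv'Jv+o_P(1). \tag{A.5}
$$

The supremum of the quadratic over $\mathcal V$ may likewise be restricted to $|v|\le K/\sqrt N$. It equals $S'J^{-1}S$ minus the squared $J$-distance from $J^{-1}S$ to $\sqrt N\mathcal V$. By (B), the distance to $\sqrt N\mathcal V$ converges locally uniformly to the distance to $\mathcal C$. Since $S$ is tight, the lemma follows. ∎

### A.2. The moment map near a design

Fix a design $u$, with $d=d(u)$ and $\kappa=\kappa(u)$. For $u'\in\mathbb R^k$ put $\Delta_j=\mu_j(u')-\mu_j(u)$. The next lemma is the main step. The role of the pattern of ties in extremal problems for power sums goes back to [1, 9, 14].

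**Lemma A.2.**

(a) *For each $j$ there is a constant $C$ such that, for $u'$ near $u$,*

$$
|u'-u|^2+|\Delta_j|\le C\Big\{\sum_{i\le d}|\Delta_i|+(\kappa\Delta_{d+1})_+\Big\}.
$$

(b) *If $y_N\to0$ in $\mathbb R^d$, there are $u_N\to u$ with $(\Delta_1,\dots,\Delta_d)=y_N$ for large $N$.*

(c) *Suppose $\kappa\ne0$. If $y_N\to0$ in $\mathbb R^{d+1}$ and $y_N/|y_N|\to(0,\dots,0,\kappa)$, there are $u_N\to u$ with $(\Delta_1,\dots,\Delta_{d+1})=y_N$ for large $N$.*

*Proof.* Let $I_l=\{i:u_i=x_l\}$ and $p_l=\sum_{I_l}w_i$. For $i\in I_l$ write $u_i'=x_l+\alpha_l/p_l+z_i$, where $\sum_{I_l}w_iz_i=0$. Put $b_l=\frac12\sum_{I_l}w_iz_i^2$. Then $b_l\ge0$, and $b_l=0$ unless $x_l$ is tied. For any polynomial $\psi$, Taylor's formula gives

$$
\sum_iw_i\{\psi(u_i')-\psi(u_i)\}=\sum_l\{\alpha_l\psi'(x_l)+b_l\psi''(x_l)\}+o(|\alpha|+|b|). \tag{A.6}
$$

Let $P=\prod_l(x-x_l)$, so that $P'(x_l)$ has sign $(-1)^{s-l}$. If there are ties, put $r=d-s$. By (2.1), the tied values form $r+1$ consecutive runs on which $P'$ has constant sign. These signs alternate, and the last one is $\kappa$.

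(a) Write $D=\sum_{i\le d}|\Delta_i|$. Take for $\psi'$ the Lagrange polynomials at $x_1,\dots,x_s$. Since $s\le d$, (A.6) gives

$$
|\alpha|\le C(D+|b|)+o(|\alpha|+|b|).
$$

If there are ties, let $R$ be monic of degree $r$, with one zero strictly between each two consecutive runs. Take $\psi'=\kappa PR$. Then $\psi'$ vanishes at every $x_l$, and $\psi''=\kappa P'R>0$ at every tied value. Moreover, $\psi$ is a positive multiple of $\kappa h_{d+1}$ plus terms of lower degree. Hence

$$
|b|\le C\{D+(\kappa\Delta_{d+1})_+\}+o(|\alpha|+|b|).
$$

This bound is trivial when there are no ties. Together, the two bounds give $|\alpha|+|b|\le C\{D+(\kappa\Delta_{d+1})_+\}$. Both $|u'-u|^2$ and $|\Delta_j|$ are $O(|\alpha|+|b|)$, so (a) follows.

(c) Choose one tied value from each run, say $\xi_0<\dots<\xi_r$. Split only these groups, each along a fixed direction, with $z_i$ proportional to $\sqrt{b_l}$. This defines a continuous map

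$$
\Phi:\mathbb R^s\times[0,\infty)^{r+1}\to\mathbb R^{d+1},\qquad\Phi(\alpha,b)=(\Delta_1,\dots,\Delta_{d+1}).
$$

By (A.6), $\Phi(\vartheta)=A\vartheta+o(|\vartheta|)$ for a square matrix $A$. This matrix is invertible, since a polynomial $\psi'$ of degree at most $d$ is determined by its values at the $x_l$ and its derivatives at the $\xi_i$.

Put $Y=\prod_i(x-\xi_i)$, so that $PY$ is monic of degree $d+1$. The coefficient of $x^d$ in $\psi'$ equals the sum of the residues of $\psi'/(PY)$. That sum is a linear combination of the $\psi'(x_l)$ and the $\psi''(\xi_i)$. The coefficient of $\psi''(\xi_i)$ in it is

$$
\frac1{P'(\xi_i)Y'(\xi_i)} .
$$

Both factors alternate in sign with $i$, so all these coefficients have sign $\kappa$. Consequently, every $b$-coordinate of $\vartheta^*=A^{-1}(0,\dots,0,\kappa)$ is strictly positive.

Take a closed ball about $\vartheta^*$ inside the domain of $\Phi$. On it, the continuous maps

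$$
\vartheta\mapsto\vartheta-A^{-1}\{\Phi(|y_N|\vartheta)-y_N\}/|y_N|
$$

converge uniformly to the constant $\vartheta^*$. For large $N$ they have fixed points $\vartheta_N$ by Brouwer's theorem. Then $\Phi(|y_N|\vartheta_N)=y_N$, as required.

(b) Without ties, $d=k$ and the claim follows from the inverse function theorem. With ties, append the coordinate $\kappa|y_N|^{1/2}$ to each nonzero $y_N$ and apply (c). ∎

### A.3. Proof of Theorem 2.3

By affine invariance take $g_0=\phi$. We apply Lemma A.1 with $k_0=1$ and $T=t^*+1$. Then $e_j=h_j$, the matrix $J$ is the identity, and $v_0=0$. The designs form a compact set on which $\mu_3,\dots,\mu_T$ have no common zero. This gives (A), in fact for all $\tau\le1$.

The coordinates $v_1,v_2$ vary freely. It remains to find the limits of

$$
c_{N,j}=\sqrt N\,\tau_N^j\,\mu_j(u_N),\qquad 3\le j\le T, \tag{A.7}
$$

where the $u_N$ are designs. For a design $u$ with integers $t,\sigma,d,\kappa$, let $\mathcal C(u)$ be the set of $(c_3,\dots,c_T)$ such that

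* $c_j$ is arbitrary for $j\le\min(t,d)$;
* $c_{d+1}\in\kappa[0,\infty)$ if $d<t$;
* $c_{t+1}\in\sigma[0,\infty)$;
* all other coordinates vanish.

We claim that (B) holds in these coordinates with the union of the sets $\mathcal C(u)$.

*Every limit lies in the union.* Suppose $c_N\to c$ along a subsequence. By (A), $\tau_N\to0$, and we may assume $u_N\to u$. Since $\mu_{t+1}(u_N)$ has a nonzero limit of sign $\sigma$, the sequence $\sqrt N\tau_N^{t+1}$ is bounded. Hence $\sigma c_{t+1}\ge0$, and $c_j=0$ for $j>t+1$. If $t\le d$, this shows $c\in\mathcal C(u)$.

Suppose $d<t$. For $j\le t$ we have $\Delta_j=\mu_j(u_N)$, and $\Delta_1=\Delta_2=0$. Lemma A.2(a) yields

$$
|c_{N,j}|\le C\,\tau_N^{\,j-d-1}\Big\{\tau_N\sum_{i=3}^d|c_{N,i}|+(\kappa c_{N,d+1})_+\Big\},\qquad d<j\le t. \tag{A.8}
$$

For $j=d+1$ this gives $|c_{d+1}|\le C(\kappa c_{d+1})_+$, so $c_{d+1}\in\kappa[0,\infty)$. For $d+1<j\le t$ it gives $c_j=0$. Thus $c\in\mathcal C(u)$.

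*Every point of the union is a limit.* Let $c\in\mathcal C(u)$. The set of limits is closed. We may therefore assume $c_{t+1}\ne0$, and also $c_{d+1}\ne0$ when $d<t$ and $\kappa\ne0$. Define $\tau_N$ by

$$
\sqrt N\tau_N^{t+1}\mu_{t+1}(u)=c_{t+1}.
$$

Put $y_{N,j}=c_j/(\sqrt N\tau_N^j)$ for $3\le j\le t$, and $y_{N,j}=0$ for all other $j$. For $3\le j\le t$, the number $y_{N,j}$ is a fixed positive multiple of $c_j\tau_N^{t+1-j}$, so it tends to zero.

If $t\le d$ or $\kappa=0$, apply Lemma A.2(b) to the first $d$ coordinates. Otherwise $y_{N,d+1}$ has sign $\kappa$ and dominates the earlier coordinates, and we apply Lemma A.2(c).

In either case we obtain designs $u_N\to u$ with $c_{N,j}=c_j$ at every prescribed coordinate $j\le t$. The remaining coordinates $j\le t$ tend to zero by (A.8). Also $c_{N,t+1}\to c_{t+1}$, and $c_{N,j}\to0$ for $j>t+1$. This proves the claim.

The supremum of $2c'y-|c|^2$ over $\mathcal C(u)$ is $Q_u(y)$. The free coordinates contribute $S_1^2+S_2^2$, which is also what Lemma A.1 gives for the null model. Hence

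$$
\Lambda_N=Q(S_3,\dots,S_T)+o_P(1).
$$

For $j\ge3$ we have $Eh_j'(Z)=EZh_j'(Z)=0$, so a Taylor expansion in $(\bar Z,\hat\eta)$ gives $\hat S_j=S_j+o_P(1)$. The central limit theorem and the continuity of $Q$ complete the proof. ∎

### A.4. Proof of Corollary 2.4

(i) Fix a partition of $\{1,\dots,k\}$ into $s\ge2$ groups. By (H), the laws with $s$ atoms and $\mu_1=\dots=\mu_{s+1}=0$ form a manifold of dimension $s-2$. Their mass vectors therefore form a null set in the simplex of dimension $s-1$.

There are finitely many partitions. So for almost every $w$, each design satisfies $t(u)\le s\le d(u)$. Then

$$
Q(y)=\sum_{j=3}^{t^*}y_j^2+\max_{u:\,t(u)=t^*}\big(\sigma(u)y_{t^*+1}\big)_+^2 .
$$

If $t^*$ is even, then $\sigma(-u)=-\sigma(u)$ for designs of strength $t^*$.

(ii) We use a theorem of Arnold, Givental and Kostov [1, 9, 14]: the set of $u_1\le\dots\le u_k$ with prescribed power sums of orders $1,\dots,j$ is empty or contractible. For equal proportions, the set $V_j$ of ordered designs of strength at least $j$ is thus connected. In particular $\sigma$ is constant on $V_{t^*}$, and reflection shows that $t^*$ is odd. If $d(u)\ge t^*$ throughout $V_{t^*}$, the result follows as in (i).

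Suppose instead that $u\in V_{t^*}$ has $d=d(u)<t^*$. By Lemma A.2(a), $u$ is isolated in $V_{d+1}$, so $V_{d+1}=\{u\}$. Every other ordered design $u'$ has strength at most $d$. If its strength is below $d$, then $Q_{u'}\le Q_u$.

If $\kappa=0$, then $u$ is also isolated in $V_d$, so no design has strength $d$. If $\kappa\ne0$, Lemma A.2(a) shows that $\kappa\mu_{d+1}\ge0$ on $V_d$ near $u$, and $u$ is the only zero of $\mu_{d+1}$ on $V_d$. The subset of $V_d$ where $\kappa\mu_{d+1}<0$ is then open and closed, hence empty. So every design $u'$ of strength $d$ has $\sigma(u')=\kappa$, and again $Q_{u'}\le Q_u$. ∎

### A.5. Proof of Theorem 2.5

By invariance, let the alternative $g$ have mean 0 and variance 1. Then $a=\beta=0$ and $\tau=\rho$. The generating function (A.2) gives $E_gh_j=\rho^j\mu_j(u)$.

(i) By (A.5), the log likelihood ratio of the alternative to $\phi$ is $c'S-|c|^2/2+o_P(1)$. The alternatives are therefore contiguous. The claim follows from Theorem 2.3 and Le Cam's third lemma.

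(ii) We have

$$
\Lambda_N\ge2\sum_n\log(g/\phi)(Z_n)-N(\bar Z^2+\hat\eta^2-1-\log\hat\eta^2).
$$

Each moment of $g$ is bounded uniformly in $(\rho,u)$, so the last term is $O_P(1)$. By the Cauchy–Schwarz inequality and (A),

$$
\int(\sqrt g-\sqrt\phi)^2\ge c_0\max_{3\le j\le T}(E_gh_j)^2\ge c_1\rho^{2T}
$$

for positive constants $c_0,c_1$. For any $K$, Markov's inequality then gives

$$
P_g\Big\{\sum_n\log(g/\phi)(Z_n)\le K\Big\}\le e^{K/2}\big(1-c_1\rho_N^{2T}/2\big)^N\longrightarrow0 .
$$

(iii) Here $\chi^2(g\,\|\,\phi)=\sum_{j\ge T}\rho_N^{2j}\mu_j(u_N)^2=o(1/N)$. So the total variation distance between the two laws of the sample tends to zero. ∎

### A.6. Proof of Theorem 2.6

We treat both parts together, with $k_0=1$ in part (i). Take $T=2m$ and

$$
\mathcal C=\{c\in\mathcal H:\ c_{1,2m}=\dots=c_{k_0,2m}\le0\}.
$$

In part (i), every admissible $G$ with $\mu_1=\dots=\mu_{2m-1}=0$ has $\mu_{2m}<0$. If $m=k$, this holds because $G=\Gamma_m$. If $m<k$, then $\varepsilon>\lambda_{m+1}$ and Lemma 2.2 applies.

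*Condition (A).* In part (i), it follows from the preceding remark and compactness of the class of admissible $G$.

In part (ii), some group $l$ has at most $m$ components. Compactness gives $\tau_l^{2m}\le C|v|$ for that group. The variance is common to all groups, so

$$
|\tau_{l'}^2-\tau_l^2|=|\beta_{l'}-\beta_l|\le C|v|. \tag{A.9}
$$

This extends the bound to every group $l'$.

*Every limit lies in $\mathcal C$.* Let $\sqrt Nv\to c$ along a subsequence, and suppose $c_{l,2m}\ne0$ for some $l$. Along a further subsequence, $\sqrt N\tau_l^{2m}\to b\in(0,\infty)$. Since $m\ge2$, (A.9) shows that this holds for all groups, with the same $b$.

Hence $\mu_j(G_l)\to0$ for all $l$ and all $j<2m$. We may assume $G_l\to G_l^*$, and then $c_{l,2m}=b\,\mu_{2m}(G_l^*)$. In part (i) this is negative, as noted above. In part (ii), each $G_l^*$ needs at least $m$ atoms, while there are at most $mk_0$ components in all. So every $G_l^*$ equals $\Gamma_m$, and $c\in\mathcal C$.

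*Every point of $\mathcal C$ is a limit.* It suffices to take $c_{l,2m}=b\,\mu_{2m}(\Gamma_m)$ with $b>0$. Choose $\omega_l,a_l,\beta_l$ so that $\sqrt Nv_{lj}=c_{lj}$ for $j\le2$. Put

$$
\eta^2=1-(b/\sqrt N)^{1/m},\qquad\tau_l^2=1+\beta_l-\eta^2 .
$$

Then $\sqrt N\tau_l^{2m}\to b$. By (H), there are standardized laws $G_l\to\Gamma_m$ with $m$ atoms such that $\mu_j(G_l)=c_{lj}/(\sqrt N\tau_l^j)$ for $3\le j<2m$. The resulting proportions exceed $\varepsilon$ for large $N$, because $\varepsilon<\lambda_m\min\pi_l$. This proves (B).

The cone $\mathcal C$ is the sum of a ray and a linear space $\mathcal L$ of dimension $2mk_0-1$. For the null model all $\tau_l$ vanish and the $\beta_l$ coincide, so its cone is a subspace of $\mathcal L$ of dimension $2k_0$. Decompose orthogonally with respect to $J$. By Lemma A.1, the statistic converges in law to the sum of a $\chi^2_{2mk_0-1-2k_0}$ variable and the squared positive part of an independent standard normal variable. This law is $\bar\chi^2_{2(m-1)k_0}$. ∎
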